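\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\bc}{\mathbf{c}}
\begin{document}

\title{Entropy gaps in modular and spatial networks:\\ How far can the Shannon entropy exceed the Gibbs entropy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shannon entropy of a canonical network ensemble is often used to estimate the logarithm of the number of networks that meet the same constraints exactly. We study the worst-case error of this estimate for simple networks on $N$ nodes with given degrees and given numbers of links in $K$ classes of pairs, such as distance bins or pairs of communities. For all realizable constraints the error is $O(N^{2-\varepsilon}\log^3N)$, where $\varepsilon=2^{-K}/(K+3)$. The factor $2^{-K}$ is necessary: for $K\ge5$ suitable bins and suitably placed nodes on a line, there is an ensemble with exactly two networks and Shannon entropy of order at least $N^{2-32\cdot2^{-K}}$. An error of order $N^2$ first becomes possible with $(1+o(1))\log_2\log N$ bins, or with $\Theta(\sqrt{\log\log N})$ communities. These examples have unbounded degrees. On a ring with degrees $2$ and $3$ and every distance constrained, the error can have order $N\log N$, the largest order possible for bounded degrees.
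\end{abstract}

\maketitle

Null models of networks are defined by the features that they keep fixed. The most common features are the degrees, the numbers of links between communities, and the numbers of links at each distance. A microcanonical ensemble imposes them exactly, and its size is measured by the Gibbs entropy per node $\Sigma$. A canonical ensemble imposes them on average, and its Shannon entropy $S$ is much easier to compute. To use one entropy in place of the other, we need to know how large the gap $S-N\Sigma$ can be.

Anand and Bianconi \cite{AB09} found that the gap is extensive for a degree sequence with a structural cutoff. They stated that the non-equivalence persists under community and distance constraints, and concluded that an extensive number of constraints makes $S/N$ and $\Sigma$ differ by terms of order one. In Ref.~\cite{AB10} they computed these terms by the cavity method, assuming small link probabilities. Further results for sparse and modular networks are in Refs.~\cite{SMHG,GHR17}.

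For degree constraints alone the gap is never much more than extensive. It has order $N\log N$ for tame dense sequences \cite{BH,GHR18}, is $O(N\log N)$ for bipartite networks \cite{Barvinok}, and is $O(N\log^2N)$ for all strictly graphical sequences \cite{Mehrdad}. The Gaussian approximation examined in Ref.~\cite{GHR18} likewise charges at most $O(\log N)$ for each constraint. Gaps of order $N^2$ are known for nonlinear constraints, such as the number of triangles \cite{HMRS}. One might therefore expect a few linear constraints, added to the degrees, to have little effect.

In this Letter we show that they can have a very large effect, and we find how many are needed. First we bound the gap for every ensemble with given degrees and $K$ link counts. Second we construct spatial and modular ensembles that come close to this bound while containing only two networks. For example, twelve communities already allow a gap of order $N^{15/8}$. Finally we show that $S/N-\Sigma$ can diverge even for bounded degrees. Table~\ref{tab} collects the results.

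The closest earlier examples that we know concern rewiring algorithms. De Loera and Onn \cite{DO} encoded arbitrary linear systems in the margins of three-way tables. Almendra-Hern\'andez, De Loera and Petrovi\'c \cite{ADP} showed that the moves needed to connect the simple networks with given degrees and community counts grow with the number of communities. In our examples the only available move changes $N^{2-\delta}$ links, for any $\delta>0$, with a number of communities that depends on $\delta$ alone.

\begin{table*}
\begin{ruledtabular}
\begin{tabular}{lll}
Constraints besides the degrees & Some ensemble has gap at least & Every ensemble has gap at most\\ \hline
$K\ge5$ distance bins & $c_0N^{2-2^{5-K}}$ & $CN^{2-\varepsilon_K}\log^3N$\\
$Q\ge8$ communities & $c_0N^{2-2^{1-J}}$, $J=(\lfloor Q/4\rfloor-1)^2$ & $CN^{2-\varepsilon_K}\log^3N$, $K=Q(Q+1)/2$\\
All distances on a ring, degrees $\le3$ & $(1/108-o(1))N\log N$ & $(3/2+o(1))N\log N$
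\end{tabular}
\end{ruledtabular}
\caption{Bounds on the gap $S-N\Sigma$ for nonempty ensembles of simple networks and large $N$, with $\varepsilon_K=2^{-K}/(K+3)$. The example in the last row exists for an infinite sequence of values of $N$.}
\label{tab}
\end{table*}

\medskip
{\it Gibbs and Shannon entropies with given link counts.}
Networks are simple and undirected, with adjacency matrix $a=(a_{ij})$. The pairs of nodes are partitioned into at most $K$ classes. In a spatial ensemble a class consists of the pairs whose distance falls in one bin. In a modular ensemble with $Q$ communities it consists of the pairs joining two given communities, possibly equal, so that $K=Q(Q+1)/2$.

For any array $F$ indexed by the pairs, let $\bc(F)$ list the sum of $F$ at each node and the sum of $F$ over each class. The microcanonical ensemble and its Gibbs entropy are
\begin{equation}
\Omega=\{a:\bc(a)=\bc^*\},\qquad N\Sigma=\log|\Omega|.
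\end{equation}
We always assume that $\Omega$ is nonempty. Independent links with probabilities $p_{ij}$ have Shannon entropy $\sum_{i<j}h(p_{ij})$, where $h(p)=-p\log p-(1-p)\log(1-p)$.

Two choices of $p$ appear in Ref.~\cite{AB09}. We write $S$ for the entropy when the $p_{ij}$ are the link probabilities of the uniform distribution on $\Omega$, and $S^*$ for the maximum entropy subject to $\bc(p)=\bc^*$. Subadditivity of entropy and linearity of $\bc$ give
\begin{equation}
N\Sigma\le S\le S^*\le\binom N2\log2. \label{order}
\end{equation}
We prove upper bounds for $S^*$ and lower bounds for $S$, so all our bounds on the gap hold for both choices. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

\medskip
{\it Comparison between the entropies for arbitrary classes.}
The following bound needs no assumption on the degrees or on the classes.

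{\bf Theorem 1.} {\it Every nonempty ensemble with $N\ge2$ nodes and at most $K$ classes satisfies}
\begin{equation}
S^*-N\Sigma\le CN^{2-\varepsilon_K}\log^3N,\qquad \varepsilon_K=\frac{2^{-K}}{K+3}. \label{upper}
\end{equation}

By Eq.~(\ref{order}) this is trivial if $N$ is bounded or $2^K>\log N$. For the rest of this section we assume that $N$ is large and $2^K\le\log N$.

We will show that a typical canonical network can be turned into a member of $\Omega$ by changing few links. As in the proximity theorems of integer programming \cite{CGST}, we compare it with a fixed member of $\Omega$ and cancel the parts of the difference that do not affect the constraints. Three lemmas bound what remains.

The first uses a theorem of Fox, Keevash and Sudakov \cite{FKS}: a digraph on $N$ nodes without parallel arcs, and without directed cycles of length at most $\ell$, can be made acyclic by deleting at most $CN^2/\ell^2$ arcs. The deduction follows the argument given for Eulerian digraphs in Ref.~\cite{HMSSY}.

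{\bf Lemma 1.} {\it Suppose that an orientation of a simple network satisfies $\sum_i|k_i^{\rm in}-k_i^{\rm out}|\le\Delta$ and has no directed cycle of length at most $\ell$, where $\ell\ge1$. Then it has at most $C(N^2/\ell+N\sqrt\Delta)$ arcs.}

{\it Proof.} Number the nodes so that only $b\le CN^2/\ell^2$ arcs point backward, and let $f$ arcs point forward. We have
\[
\sum_{i\to j}(j-i)=\sum_i i\,(k_i^{\rm in}-k_i^{\rm out})\le N\Delta .
\]
Each value of $j-i$ occurs at most $N$ times, so the forward arcs contribute at least $f^2/(2N)$. The backward arcs contribute at least $-bN$. Hence $f\le N\sqrt{2(b+\Delta)}$, which gives the bound on $f+b$. $\square$

The second lemma is the source of the factor $2^{-K}$. We write $|w|$ for the Euclidean norm.

{\bf Lemma 2.} {\it Give weights $\lambda_w>0$ to a finite set of vectors $w\in\mathbb Z^K$ whose convex hull does not contain $0$. If $\sum\lambda_w|w|^2\le1$, then $m=\sum\lambda_w$ and $v=\sum\lambda_ww$ satisfy}
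\begin{equation}
m\le4K^2|v|^{2^{1-K}}.
\end{equation}

{\it Proof.} We may assume $m>0$. Note that $m\le1$, because $|w|\ge1$. The polyhedron $\{\mu\ge0:\sum\mu_ww=v\}$ is bounded, since $0$ is outside the convex hull. The linear function $\sum\mu_w(1-m|w|^2/2)$ is at least $m/2$ at $\lambda$, and hence at some vertex $\mu$. The support of a vertex consists of linearly independent vectors $w_1,\dots,w_r$, with $r\le K$. Moreover $m'=\sum\mu_w\ge m/2$ and $\sum\mu_w|w|^2\le2m'/m$.

Multiply $\mu$ by $m/(2m')\le1$ and reorder. This gives weights $\nu_1\ge\dots\ge\nu_r>0$ with
\[
\nu_1\ge\frac m{2K},\qquad |w_i|\le\nu_i^{-1/2},\qquad \Big|\sum_i\nu_iw_i\Big|\le|v|.
\]
Put $\nu_{r+1}=0$ and $P_j=\nu_1\prod_{i=2}^j\sqrt{\nu_i}$. The Gram determinant of $w_1,\dots,w_j$ is a positive integer. By Hadamard's inequality, the distance from $w_1$ to the span of $w_2,\dots,w_j$ is therefore at least $\prod_{i=2}^j|w_i|^{-1}$. Thus
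\[
\Big|\sum_{i\le j}\nu_iw_i\Big|\ge P_j,\qquad
\Big|\sum_{i>j}\nu_iw_i\Big|\le K\sqrt{\nu_{j+1}} .
\]
Let $j\le r$ be the first index with $K\sqrt{\nu_{j+1}}\le P_j/2$. Then $|v|\ge P_j/2$. For every $i<j$ we have $P_{i+1}/(2K)\ge[P_i/(2K)]^2$. It follows that
\[
|v|\ge\frac{P_j}{2K}\ge\Big(\frac{\nu_1}{2K}\Big)^{2^{j-1}}\ge\Big(\frac m{4K^2}\Big)^{2^{K-1}}.\quad\square
\]

A {\it signed network} is an array $F$ with entries in $\{0,1,-1\}$, and $|F|$ is its number of links, that is, of nonzero entries. A {\it part} of $F$ is a subset of its links, with their signs. A part $F'$ is {\it balanced} if $\bc(F')=0$. If $n_\alpha$ is the number of pairs entering the constraint $\alpha$, then
\begin{equation}
\sum_\alpha\sqrt{n_\alpha}\le N^{3/2}+N\sqrt K\le2N^{3/2}. \label{roots}
\end{equation}

{\bf Lemma 3.} {\it If $\|\bc(F)\|_1\le2N^{3/2}$ and $F$ has no nonempty balanced part, then $|F|\le CN^{2-\varepsilon_K}\log^2N$.}

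{\it Proof.} Assign each node to the left or the right by a fair coin, and let $F'$ be the part of $F$ joining the two sides. Links are retained with probability $1/2$, pairwise independently. So $|F'|\ge|F|/4$ with probability at least $1/3$. By Eq.~(\ref{roots}), the mean of $\|\bc(F')\|_1$ is at most $2N^{3/2}$. Using Markov's inequality, fix an outcome with
\[
|F'|\ge|F|/4,\qquad \|\bc(F')\|_1\le8N^{3/2}.
\]
Orient positive links from left to right and negative links from right to left. Then $|k_i^{\rm in}-k_i^{\rm out}|$ is the absolute value of the sum of $F'$ at $i$. A directed cycle $\Gamma$ has sum zero at every node, and its class sums form a vector $w(\Gamma)\in\mathbb Z^K$ with $|w(\Gamma)|\le|\Gamma|$.

Let $R=N^{1/(K+3)}\le N^{1/4}$. Repeatedly remove a shortest directed cycle, as long as there is one of length at most $R$. This preserves all the differences $k_i^{\rm in}-k_i^{\rm out}$. For $1\le\ell\le R$, Lemma 1 shows that all but $CN^2/\ell$ arcs lie in removed cycles of length at most $\ell$. Summing over the removed cycles, we get
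\begin{equation}
\sum_\Gamma|\Gamma|^2=\sum_{\ell\ge0}\sum_{|\Gamma|>\ell}|\Gamma|\le\Lambda:=CN^2\log N. \label{moment}
\end{equation}

Call a vector {\it common} if it equals $w(\Gamma)$ for at least $R^K$ removed cycles, and call those cycles common too. There are at most $(3R)^K$ possible vectors. The other removed cycles therefore contain at most $3^KR^{2K+1}=3^KN^2/R^5$ arcs, which is at most $N^2/R$ under our standing assumptions. So all but $CN^2/R$ arcs lie in common cycles, and
\begin{equation}
\Big|\sum_{\Gamma\ \rm common}w(\Gamma)\Big|\le8N^{3/2}+\frac{CN^2}R\le\frac\Lambda R. \label{small}
\end{equation}

Suppose that $0$ lies in the convex hull of the common vectors. A minimal subset with this property satisfies a single linear relation, up to scale, and its coefficients are positive. By Cramer's rule they can be taken to be absolute values of minors of order at most $K$. These are integers no larger than $R^K$. (For the zero vector the coefficient is $1$.) Taking that many cycles with each vector gives a nonempty balanced part of $F$, a contradiction.

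We can therefore apply Lemma 2 to the common vectors, with $\lambda_w$ equal to the number of cycles with vector $w$ divided by $\Lambda$. By Eqs.~(\ref{moment}) and (\ref{small}) there are at most $4K^2\Lambda R^{-2^{1-K}}$ common cycles. By Eq.~(\ref{moment}) and the Cauchy--Schwarz inequality they contain at most
\[
2K\Lambda R^{-2^{-K}}=2K\Lambda N^{-\varepsilon_K}
\]
arcs. Since $2K\le\log N$, the lemma follows. $\square$

{\it Proof of Theorem 1.} Fix $z\in\Omega$ and draw $a$ from the canonical ensemble of entropy $S^*$. By Eq.~(\ref{roots}), the mean of $\|\bc(a)-\bc^*\|_1$ is at most $N^{3/2}$. One link changes this quantity by at most $3$. By the bounded differences inequality, it exceeds $2N^{3/2}$ with probability at most $e^{-4N/9}$.

Following some fixed rule, delete nonempty balanced parts from $a-z$ until none is left, and call the remainder $F$. Then $\bc(F)=\bc(a)-\bc^*$. On each pair, $a-F$ agrees with $a$ or with $z$, so $a-F\in\Omega$. By Lemma 3,
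\[
\langle|F|\rangle\le CN^{2-\varepsilon_K}\log^2N .
\]
The network $a$ is determined by $a-F$ and the support of $F$. The former has entropy at most $N\Sigma$. The latter has entropy at most $2\langle|F|\rangle\log N+1$, by subadditivity and the inequality $h(p)\le2p\log N-\log(1-N^{-2})$. This proves Eq.~(\ref{upper}). $\square$

\medskip
{\it Ensembles with two networks and large Shannon entropy.}
We now show that the exponent in Eq.~(\ref{upper}) must approach $2$ exponentially fast in $K$.

{\bf Theorem 2.} {\it Let $N$ exceed an absolute constant and let $J\ge1$ be an integer. In each of the following settings there is an ensemble with given degrees and link counts such that}
\begin{equation}
|\Omega|=2,\qquad S\ge c_0N^{2-2^{1-J}}. \label{lower}
\end{equation}
{\it (a) The nodes are suitably chosen distinct points on a line, and distances are binned into at most $J+4$ suitably chosen intervals.}

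{\it (b) The nodes are suitably divided into at most $4\lceil\sqrt J\rceil+4$ communities.}

Both parts use the same mechanism. Take powers of two $1=m_0\le m_1\le\dots\le m_J$. Put $\ell_k=(m_{k+1}/m_k)^2$ for $k<J$, and $\ell_J=0$. For $0\le k\le J$, {\it stage} $k$ is an even cycle with at most $16(\ell_k+1)$ vertices, each replaced by a block of $m_k$ nodes. The $m_k^2$ pairs joining two consecutive blocks form a {\it side}. Sides are called positive and negative alternately.

Suppose that all pairs outside the sides are frozen, and that each node of stage $k$ must have $m_k$ links in the sides. Two consecutive sides then contain $m_k^2$ links together. Hence every positive side of the stage contains the same number $t_k$ of links, and every negative side contains $m_k^2-t_k$. Suppose also that the class counts reduce to
\begin{equation}
t_{k+1}=\ell_kt_k\qquad(0\le k<J). \label{gear}
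\end{equation}
Since $m_0=1$, we have $t_0\in\{0,1\}$ and $t_k=t_0m_k^2$. There are exactly two networks: one fills the negative sides and the other fills the positive sides. Every pair in a side has $p_{ij}=1/2$, so $S\ge4m_J^2\log2$.

Next we choose the block sizes. We may assume $J\le\lceil\log_2\log_2N\rceil$, since a larger $J$ changes the bound in Eq.~(\ref{lower}) by a factor of at most $4$. Let $n=N/48$, so that $2^J\le n$. Take $m_{k+1}$ to be the largest power of two with
\[
m_{k+1}^2\le2^{k-J}n\,m_k .
\]
By induction $m_k\le m_{k+1}\le2^{k-J}n$. Also $\sum_k\ell_km_k\le n$, so the stages use at most $16(2n+m_J)\le N$ nodes. Any remaining nodes will be isolated. The numbers $\delta_k=\log_2(n/m_k)$ satisfy
\[
\delta_{k+1}\le\tfrac12\delta_k+\tfrac12(J-k)+1 ,
\]
and hence $\delta_J\le2^{-J}\log_2n+4$. Thus $m_J\ge n^{1-2^{-J}}/16$, which gives Eq.~(\ref{lower}). It remains to realize the frozen pairs and Eq.~(\ref{gear}) in each setting.

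\medskip
{\it Ensembles with given numbers of links in distance bins.}
For stage $k$ let $g=2\ell_k+5$. In cyclic order, place its $2g$ blocks at
\[
0,\quad(10i+y_i)_{i=1}^{g-1},\quad10g,\quad(10i-1)_{i=g-1}^{1},
\]
where $1=y_1\le\dots\le y_{g-1}\le1.1$. Consecutive blocks are at distance between $8.9$ and $11$. All other pairs of blocks are at distance at most $8$ or at least $12$.

There are $2\ell_k+3$ sides among the blocks $10i+y_i$. Choose the $y_i$ so that $\ell_k$ of the positive ones have length $10+(k+1)\tau$, one of the negative ones has length $10+k\tau$, and the rest have length $10$. Here $\tau>0$ is the same for all stages and is small enough that $y_{g-1}\le1.1$. Translate the stages far apart, and spread each block over distinct points in an interval much shorter than $\tau$.

Cut the distances into $J+4$ bins at
\[
8.5,\qquad10+(j+\tfrac12)\tau\quad(0\le j\le J),\qquad11.5 .
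\]
Prescribe the degrees and bin counts of the network formed by the negative sides. The two outer bins then have no links, which forbids exactly the pairs outside the sides that join non-isolated nodes.

For $k<J$, the bin around $10+(k+1)\tau$ contains $\ell_kt_k+m_{k+1}^2-t_{k+1}$ links and must contain $m_{k+1}^2$. This is Eq.~(\ref{gear}). The bin containing $11$ receives two sides of each stage. They have opposite signs because $g$ is odd, so this count holds automatically. The count in the one remaining bin follows from the total number of links. This proves Theorem 2(a).

\medskip
{\it Ensembles with given community structure.}
Communities cannot distinguish the many blocks of a long cycle. We therefore use the degrees to freeze the unwanted pairs, in the manner of threshold graphs \cite{MP}.

Let $\rho=\lceil\sqrt J\rceil$. The $4\rho+4$ communities are the vertices of a tree $T$ with two adjacent centers $x$ and $y$. The leaves attached to $x$ are $x_1,\dots,x_\rho$, $x'_1,\dots,x'_\rho$ and $x''$. The leaves attached to $y$ are named in the same way. Form a graph $H$ by adding to $T$ distinct edges $\alpha_0,\dots,\alpha_{J-1}$ of the form $x_iy_j$, the corresponding edges $\beta_0,\dots,\beta_{J-1}$ of the form $x'_iy'_j$, and the edge $\gamma=x''y''$. This graph is bipartite. Its left side consists of $y$ and the leaves of $x$.

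Choose rationally independent reals $\xi,\xi_0,\dots,\xi_{J-1}$. Set $\psi=0$ on the edges of $T$, and
\[
\psi(\alpha_k)=\psi(\beta_k)=\xi_k,\qquad\psi(\gamma)=\xi .
\]
Let $\tilde H$ have vertices $(q,u)$, where $q$ is a community and $u\in\mathbb R$ is a {\it level}. For each edge $qq'$ of $H$ with $q$ on the left, join $(q,u)$ to $(q',u+\psi(qq'))$ for all $u$. Each level of $\tilde H$ induces a copy of $T$.

The cycle of stage $k$ starts on level $0$ and crosses, in order, the edges
\begin{equation}
\alpha_k^{\ell_k}\ \alpha_{k-1}^{-1}\ \gamma\ \beta_{k-1}\ \beta_k^{-\ell_k}\ \gamma^{-1}. \label{word}
\end{equation}
A positive exponent counts crossings from left to right and a negative exponent counts crossings from right to left. Letters with index $-1$ or $J$ are omitted. Between cyclically consecutive crossings, the walk follows the unique path in the current copy of $T$. It visits once each the levels in
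\[
{\cal L}=\{0,\xi_k,\dots,\ell_k\xi_k,\ \ell_k\xi_k-\xi_{k-1}\}
\]
and those in ${\cal L}+\xi$. For $k=0$ the last element of $\cal L$ is omitted, and for $k=J$ we have ${\cal L}=\{0,-\xi_{J-1}\}$. The walk is therefore an even cycle with at most $8(\ell_k+2)$ vertices.

This cycle has no chord in $\tilde H$. Within a level this holds because $T$ is a tree. Unprimed leaves occur only on levels in $\cal L$. Two such levels differ by some $\xi_j$ only if they are consecutive, and then the copy of $\alpha_j$ between them is on the cycle. The same argument applies to the primed leaves and the $\beta_j$. Finally, $x''$ and $y''$ occur only at the two crossings of $\gamma$. Shift the levels of different stages far apart, so that no edge of $\tilde H$ joins two stages.

Replace each vertex $(q,u)$ of stage $k$ by $m_k$ nodes in community $q$. Give these nodes the potential $\phi_i=u$ if $q$ is on the left and $\phi_i=-u$ otherwise. Extend $\psi$ by a very large negative value to all other pairs of communities, including equal ones. Put the unused nodes in any community and give them a very large negative potential. With $q_i$ the community of node $i$, the quantity
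\[
E_{ij}=\phi_i+\phi_j+\psi(q_iq_j)
\]
vanishes exactly on the pairs in the sides. Call a side positive if the walk traverses it from left to right.

Let $a^0$ consist of the negative sides and all pairs with $E_{ij}>0$. Prescribe its degrees $\kappa_i$ and its community counts $A(q,q')$. Every $a\in\Omega$ has the same value of
\[
\sum_{i<j}E_{ij}a_{ij}=\sum_i\phi_i\kappa_i+\sum_{q\le q'}\psi(qq')A(q,q').
\]
Since $a^0$ maximizes the left-hand side over all networks, $a$ must agree with $a^0$ wherever $E_{ij}\ne0$. So the pairs outside the sides are frozen, and each node of stage $k$ has $m_k$ links in the sides.

Relative to $a^0$, stage $k$ changes the count on an edge of $H$ by $t_k$ times the net number of left-to-right crossings of that edge. The walks are closed, so the total change is a circulation on $H$. A circulation vanishes if and only if it vanishes outside the spanning tree $T$. By Eq.~(\ref{word}) its value is $0$ on $\gamma$, $\ell_kt_k-t_{k+1}$ on $\alpha_k$, and $t_{k+1}-\ell_kt_k$ on $\beta_k$. The community counts thus reduce to Eq.~(\ref{gear}). This proves Theorem 2(b).

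Together, the two theorems locate the onset of a gap of order $N^2$.

{\bf Corollary.} {\it Fix $\delta>0$ and put $L_N=\log_2\log N$. Among nonempty ensembles with given degrees, the largest gap is $o(N^2)$ with at most $(1-\delta)L_N$ distance bins in any metric space, or with at most $(\sqrt2-\delta)\sqrt{L_N}$ communities. It has order $N^2$ if we allow $L_N$ bins on a line, or $4\sqrt{L_N}+8$ communities.}

{\it Proof.} In the first two cases $\varepsilon_K\log N$ exceeds a fixed positive power of $\log N$, so Eq.~(\ref{upper}) is $o(N^2)$. In the last two cases take $J=\lfloor L_N\rfloor-4$ in Theorem 2. $\square$

\medskip
{\it Comparison between the entropies for bounded degrees.}
If all degrees are at most $3$, concavity of $h$ gives $S^*\le(3/2+o(1))N\log N$. This order is reached by the gap when we fix the number $B(d)$ of links at every distance $d$ on a ring.

{\bf Theorem 3.} {\it Let $r\ge2$ be even and $N=18r(3r+1)$. On the ring $\mathbb Z_N$ there are degrees $\kappa_i\in\{2,3\}$ and counts $B(d)$ for which $|\Omega|=r+1$ and $S\ge r^2\log(r+1)$. As $r\to\infty$,}
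\begin{equation}
\Sigma\to0,\qquad S/N\ge(1/108-o(1))\log N .
\end{equation}

{\it Proof.} Put $M=r^2$ and $n=2r(3r+1)$. Write $(t,x)$ for the node $t+9x$, where $0\le t\le8$ and $x\in\mathbb Z_n$. Both $M$ and $n$ are multiples of $2r$, and $M$ has order $3r+1$ in $\mathbb Z_n$. The following nodes are therefore distinct, and we mark them:
\begin{align*}
w_j&=(0,-j), &&1\le j\le r,\\
v_x&=(1,x), &&1\le x\le2M+r,\\
o_j&=(3,-2Mj-2j), &&1\le j\le r,\\
e_j&=(4,-2Mj), &&0\le j\le r,\\
u_i&=(6,-Mi), &&0\le i\le2r.
\end{align*}
Marked nodes have degree $3$ and the others have degree $2$. Set $B(1)=N$, $B(2)=1$ and $B(9M)=r$. Prescribe one link of each length
\[
d_j=18j+1,\qquad d'_j=d_j+18M\qquad(1\le j\le r),
\]
and one of each length $9(2i-1)$ with $1\le i\le M$. All these lengths are distinct and less than $N/2$. All other counts are zero.

The links of length $1$ fill the ring, so the other links form a perfect matching of the marked nodes. Modulo $9$, a link of length $d_j$ or $d'_j$ must run from a $w$ to a $v$, or from an $o$ to an $e$. There are $2r$ such links, so they cover all the nodes $w_j$ and $o_j$.

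The nodes $u_i$ have even second coordinate, so no two differ by an odd multiple of $9$. They can be covered only by links of length $9M$ or $2$, and all these links are needed to cover them. The link of length $2$ is therefore $e_su_{2s}$ for some $0\le s\le r$. The pairs of $u$'s at distance $9M$ form the path $u_0u_1\cdots u_{2r}$, so $s$ determines how the other $u$'s are matched.

A link of length $d_j$ or $d'_j$ from $o_k$ ends at a node whose second coordinate is $2(j-k)$ modulo $2r$. It reaches a marked node only if $j=k$. Thus $o_j$ is joined to $e_j$ by length $d_j$, or to $e_{j-1}$ by length $d'_j$. Since $e_s$ is taken, $o_j$ uses $d'_j$ for $j\le s$ and $d_j$ for $j>s$. This leaves $d_1,\dots,d_s$ and $d'_{s+1},\dots,d'_r$ for the nodes $w_k$.

From $w_k$, length $d_j$ leads to $(1,2j-k)$. We claim that it joins $w_j$ to $v_j$ for $j=1,\dots,s$. By induction the nodes $w$ and $v$ with smaller indices are taken. Hence $k\ge j$ and $2j-k\le j$, which forces $k=j$. Similarly, length $d'_j$ leads from $w_k$ to $(1,2M+2j-k)$. Downward induction from $j=r$ shows that it joins $w_j$ to $v_{2M+j}$ for all $j>s$.

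The unmatched nodes are now $v_{s+1},\dots,v_{s+2M}$. The longest remaining link must join the two extreme nodes, the next longest must join the next two, and so on. This is the nested pairing familiar from Skolem sequences \cite{Skolem}. Each $s$ therefore gives exactly one network.

In network $s$ the $M$ nested links $v_xv_y$ satisfy $x+y=2s+2M+1$, so they occur in no other network. Consequently
\[
S\ge M(r+1)\,h\Big(\frac1{r+1}\Big)\ge M\log(r+1).\quad\square
\]

For these constraints the cavity formula for sparse spatial networks, Eq.~(56) of Ref.~\cite{AB10}, gives a bounded value of $S/N-\Sigma$. Its derivation assumes that all link probabilities are small. Once the frozen ring is deleted, all but $O(\sqrt N)$ links of each network above have probability $O(N^{-1/2})$. Thus even a vanishing fraction of exceptions to that assumption can invalidate the formula.

\medskip
{\it Conclusions.}
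With given degrees and a fixed number of link counts, the Shannon entropy approximates $N\Sigma$ with an error that is smaller than $N^2$ by a power of $N$. That power decays as $2^{-K+O(\log K)}$ for $K$ distance bins and as $2^{-\Theta(Q^2)}$ for $Q$ communities. A very slowly growing number of counts is therefore enough for a canonical ensemble of entropy $\Theta(N^2)$ to correspond to just two networks. For spatial networks, bounded degrees do not restore a bounded gap per node.

These are worst-case statements, and they do not conflict with the known formulas for well-behaved constraints. We have not determined the exact exponent for a given $K$, the constant in the threshold for communities, or the largest gap for modular networks with bounded degrees.

\end{document}
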